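\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\En}{{\mathcal E}}
\newcommand{\mH}{{\mathcal H}}
\newcommand{\hH}{\widehat{\mathcal H}}
\newcommand{\No}{{\mathcal N}}
\newcommand{\aS}{{\mathcal S}^{\downarrow}}
\newcommand{\Gin}{\mathfrak{G}}
\newcommand{\1}{{\bf 1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title[Exact rates for Bayesian estimators of diversity]{Exact rates and Gaussian fluctuations for Bayesian estimators of diversity indexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mart\'inez proved that the posterior mean of any integrable function of the species proportions of an exchangeable random partition converges a.s. and in $L^1$. For every Poisson-Dirichlet prior we give the second order form of this theorem, again for all integrable functions. The mean square error multiplied by the sample size always has a limit, which is a Sobolev energy of the function. So the rate $n^{-1/2}$ holds if and only if the function has a square integrable gradient. This condition alone implies a central limit theorem at almost every fixed population, the a.s. asymptotic normality of the posterior, and a law of the iterated logarithm. These three results extend to priors having a square integrable density with respect to a Poisson-Dirichlet law. They cover the entropy and the Gini indexes for all values of the parameters, including those for which the plug-in entropy converges more slowly. For the R\'enyi entropy we find the exact order at which the rate $n^{-1/2}$ is lost.
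\end{abstract}

\maketitle

\noindent{\bf AMS Classification Number:} 62B10, 94A17, 60G09, 62G20

\section{Introduction}
\label{sec1}

When a population has an unknown and possibly infinite number of species, a Bayesian way of measuring its diversity is to put a prior on the proportions of the species and to report the posterior mean of an index. A standard prior is the Poisson-Dirichlet process PDP$(\alpha,\theta)$ of \cite{py}. For this prior, posterior moments of the Shannon entropy were obtained in \cite{archer}, and the Tsallis indexes were treated in \cite{cerquetti}.

\medskip

A general limit theorem, in the line of Doob's consistency theorem \cite{doob}, was proved by Mart\'inez in Proposition 1 of \cite{martinez}. Let the ranked proportions $S=(S(i):i\ge1)$ have law $P$, and let $\B_n$ be generated by the partition into species of a sample of $n$ individuals. Then, for every $G\in L^1(P)$, the posterior mean $Z_n=\EE(G|\B_n)$ is a martingale and
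\begin{equation}
\label{eq1}
Z_n\to G \quad\hbox{a.s. and in } L^1,
\end{equation}
and also in $L^p$ when $G\in L^p(P)$. No speed of convergence is given there. It is observed in Section 4.2 of \cite{martinez} that the usual martingale central limit theorem does not apply to the entropy or the Gini index, because the variances of the increments are summable.

\medskip

We determine the size and the law of the error in (\ref{eq1}) when $P$ is any PDP$(\alpha,\theta)$. Let $\nabla G(s,i)$ be the weak derivative of $G$ at $s$ when mass is moved proportionally from the whole population to the species $i$ (Definition \ref{def1}). Put
$$
\sigma^2(s)=\sum_i s(i)\,\nabla G(s,i)^2,\qquad \En(G)=\EE\,\sigma^2(S),
$$
with $\En(G)=\infty$ if there is no gradient. In Theorem \ref{thm1} in Section \ref{sec3.3} we prove that every integrable $G$ satisfies
\begin{equation}
\label{eq2}
\lim_{n\to\infty} n\,\EE(Z_n-G)^2=\En(G)\in[0,\infty].
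\end{equation}
This characterizes the functions that can be estimated in mean square at rate $n^{-1/2}$. Only constants admit a faster rate.

\medskip

In Theorem \ref{thm2} in Section \ref{sec4.1} we assume only $\En(G)<\infty$. We show that for $P$-almost every $s$, when the sample is drawn from the fixed population $s$,
$$
\sqrt n\,(Z_n-G(s))\Rightarrow \No(0,\sigma^2(s)),\qquad
\limsup_{n\to\infty}\frac{\pm\sqrt n\,(Z_n-G(s))}{\sqrt{2\log\log n}}=\sigma(s)\quad\hbox{a.s.},
$$
and the posterior law of $\sqrt n(G-Z_n)$ a.s. has the same Gaussian limit. If the gradient is in $L^p$, we also get the exact asymptotics of the $L^p$ error. Unlike (\ref{eq1}), such statements need a hypothesis on the prior, since for a point mass the error is zero. In Section \ref{sec4.2} the limit laws are carried over to priors that are absolutely continuous with respect to a PDP, such as the normalized generalized gamma priors.

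\medskip

Section \ref{sec5} deals with particular indexes. For the Shannon entropy the limit (\ref{eq2}) equals $\frac{\theta+\alpha}{\theta+1}\psi'(1-\alpha)$, where $\psi$ is the digamma function. It is finite for all $\alpha<1$, although the plug-in estimator is slower than $n^{-1/2}$ when $\alpha>1/2$. We also prove the $L^p$ convergence of the plug-in entropy for an arbitrary prior, a point left open in Section 5.1 of \cite{martinez}. In Section \ref{sec5.3} we show that the R\'enyi entropy of order $\zeta>\alpha$ is estimated at rate $n^{-1/2}$ exactly when $\zeta>(1+\alpha)/2$, and we compute the rates for the power sums below this threshold.

\medskip

The closest second order results known to us concern special functions. Gaussian limits for the posterior of linear functionals of the Pitman-Yor process are in \cite{james,franssen}, and for the Gini index in \cite{bissiri}. The Shannon and R\'enyi entropies are treated in \cite{bg}, with priors on finite alphabets of growing size and conditions on the population. Those theorems hold at every population of a specified class, whereas ours hold at almost every population. On the other hand, ours apply to arbitrary functions, under a condition that is also necessary for the rate, and they need no bias correction and no restriction on $\alpha$.

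\medskip

The proofs rest on a second martingale. We add one fixed individual to a growing sample, and show in Section \ref{sec3} that its effect on the posterior mean, multiplied by $n+\theta$, is a martingale whose limit is the gradient. Several ingredients have earlier sources. Lemma \ref{lem1} is a probabilistic form of the commutation between the up and down operators on partitions that underlies Petrov's diffusion \cite{petrov}, and on polynomials $\En$ is a multiple of the Dirichlet form of that diffusion, see \cite{fengsun}. For the Dirichlet process, the same directional derivative and its integration by parts appear in \cite{flint,last}. Normalizing the tail of a convergent martingale is the method of Heyde \cite{heyde}. It was applied to the number of species in \cite{bercu}, and its a.s. conditional version is surveyed in \cite{fortini}.

\section{Exchangeable partitions and the Poisson-Dirichlet process}
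\label{sec2}

Let $\aS$ be the set of nonincreasing sequences $s=(s(i):i\ge1)$ of nonnegative numbers with sum $1$, and let $S$ have law $P$ on $\aS$. Given $S=s$, let $Y_0,Y_1,Y_2,\dots$ be independent with law $s$. The variable $Y_l$ is the species of the individual $l$. The sample consists of the individuals $1,2,\dots$, and the individual $0$ is auxiliary. We write $\PP,\EE$ for the joint law and its mean, and $\PP_s,\EE_s$ when conditioning on $S=s$. We write $G$ for $G(S)$, and $C$ for a finite constant that may change from line to line.

\medskip

For a finite set $A$ of individuals, $\Xi_A$ is the partition of $A$ defined by equality of species, and $\B_A=\sigma(\Xi_A)$. For $G\in L^1(P)$ put $Z_A=\EE(G|\B_A)$. By exchangeability $Z_A$ is a function of the unordered class sizes of $\Xi_A$, the same function for all $A$. It takes finitely many values, so it has all moments. We use the notation $\B_n,Z_n$ when $A=\{1,\dots,n\}$, and $\B^0_n,Z_n^0$ when $A=\{0,1,\dots,n\}$. The completed limit $\sigma$-fields are $\B_\infty$ and $\B^0_\infty$. By the law of large numbers, $S$ is $\B_\infty$-measurable and
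$$
W=S(Y_0)
$$
is $\B^0_\infty$-measurable. If $U$ is an integrable function of $(S,Y_0)$, conditional independence gives $\EE(U|\B_\infty)=\EE(U|S)$. We will often use Theorem 2 of \cite{bd}:
\begin{equation}
\label{eq3}
U_n\to U \hbox{ a.s. and } \EE\sup_n|U_n|<\infty
\ \Longrightarrow\ \EE(U_n|\B_n)\to\EE(U|\B_\infty)\hbox{ a.s.}
\end{equation}

\medskip

Unless otherwise stated, $P$ is the PDP$(\alpha,\theta)$ with $0\le\alpha<1$ and $\theta>-\alpha$. This is the law of the ranked sequence of the masses $W_j\prod_{i<j}(1-W_i)$, $j\ge1$, where the $W_j\sim\hbox{Beta}(1-\alpha,\theta+j\alpha)$ are independent. We need the following facts, see \cite{py} and Chapter 3 of \cite{csp}.

\smallskip

(P1) Suppose $\Xi_A$ has $k$ classes, of sizes $n_1,\dots,n_k$ with sum $n\ge1$. Given $\B_A$, a further individual joins the class $j$ with probability $(n_j-\alpha)/(n+\theta)$, and starts a new class with probability $(\theta+k\alpha)/(n+\theta)$.

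\smallskip

(P2) Let $S'$ be obtained from $S$ by deleting the mass $W$ and dividing the others by $1-W$. Then $S'$ is a PDP$(\alpha,\theta+\alpha)$ independent of $W$, and $W$ has density
$$
b(w)=c_{\alpha,\theta}\,w^{-\alpha}(1-w)^{\theta+\alpha-1},\qquad
c_{\alpha,\theta}=\frac{\Gamma(\theta+1)}{\Gamma(1-\alpha)\Gamma(\theta+\alpha)}.
$$

\smallskip

(P3) The masses $S(i)$ are a.s. positive and distinct. If $\alpha>0$, then $iS(i)^\alpha$ converges a.s. to a positive limit $L(S)$ having all positive moments.

\medskip

Denote by $w\oplus s'$ the ranked version of $(w,(1-w)s'(1),(1-w)s'(2),\dots)$. Then $S=W\oplus S'$. By (P3) the pairs $(S,Y_0)$ and $(W,S')$ a.s. determine each other, so both are $\B^0_\infty$-measurable. Finally we put
$$
t_n=\sum_{m\ge n}(m+\theta)^{-2},\qquad\hbox{so that } nt_n\to1 .
$$

\section{Martingale characterization of the gradient}
\label{sec3}

Throughout this section $G\in L^1(P)$ and $F(w,s')=G(w\oplus s')$.

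\subsection{The gradient and the energy}
\label{sec3.1}

\begin{definition}
\label{def1}
We say that $G$ has a gradient if the following two conditions hold.

(a) For almost every value $s'$ of $S'$, the function $F(\cdot,s')$ agrees Lebesgue-a.e. with a locally absolutely continuous function on $(0,1)$. Its derivative is denoted by $\partial_wF$.

(b) The variable $\xi_0=(1-W)\,\partial_wF(W,S')$ is integrable and $\EE(\xi_0|S)=0$.

In this case we write $\xi_0=\nabla G(S,Y_0)$ and define
$$
\xi_l=\nabla G(S,Y_l),\qquad \sigma^2(s)=\sum_i s(i)\nabla G(s,i)^2,\qquad
\En(G)=\EE\,\sigma^2(S)=\EE\,\xi_0^2 .
$$
If $G$ has no gradient we set $\En(G)=\infty$.
\end{definition}

By (P2) and Fubini's theorem, these notions do not change if $G$ is modified on a $P$-null set. For a smooth symmetric $G$, the number $\nabla G(s,i)$ is the derivative of $G((1-\epsilon)s+\epsilon\delta_i)$ at $\epsilon=0$, where $\delta_i$ is the unit mass at $i$. This is the classical influence function.

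\subsection{The effect of one individual}
\label{sec3.2}

\begin{lemma}
\label{lem1}
Let $A$ have $n\ge1$ elements and let $a\ne a'$ be individuals outside $A$. Then
$$
\EE\big(Z_{A\cup\{a'\}}-Z_A\,\big|\,\B_{A\cup\{a\}}\big)=\frac{Z_{A\cup\{a\}}-Z_A}{n+\theta+1}.
$$
\end{lemma}

\begin{proof}
Fix $\Xi_A$, with class sizes $n_1,\dots,n_k$. Say that an individual outside $A$ has position $j\le k$ if it has the species of the class $j$, and position $k+1$ if its species does not occur in $A$. Let $z_j$ be the value of $Z_{A\cup\{a\}}$ when $a$ has position $j$. It is also the value of $Z_{A\cup\{a'\}}$ when $a'$ has position $j$. Put $c_j=n_j-\alpha$ for $j\le k$, and $c_{k+1}=\theta+k\alpha$. The tower property and (P1) give $\sum_jc_j(z_j-Z_A)=0$.

Given that $a$ has position $i$, (P1) shows that $a'$ has position $j$ with probability
$$
\frac{c_j+\1(j=i)}{n+\theta+1}.
$$
In the case $i=j=k+1$, the individual $a'$ either joins $a$ or starts another class, and the total weight is $(1-\alpha)+\theta+(k+1)\alpha=c_{k+1}+1$, as claimed. Averaging $z_j-Z_A$ with these probabilities gives $(z_i-Z_A)/(n+\theta+1)$.
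\end{proof}

For $n\ge1$ define
$$
I_n=(n+\theta)(Z^0_n-Z_n),\qquad \eta_n=(n+\theta)(Z_{n+1}-Z_n),\qquad e_n=\EE I_n^2 .
$$
Exchanging $Y_0$ and $Y_{n+1}$ shows that
\begin{equation}
\label{eq4}
\eta_n \hbox{ and } I_n \hbox{ have the same conditional law given } (S,Y_1,\dots,Y_n).
\end{equation}
Both have conditional mean zero given $\B_n$. By (\ref{eq1}),
\begin{equation}
\label{eq5}
G-Z_n=\sum_{m\ge n}\frac{\eta_m}{m+\theta}\qquad\hbox{a.s. and in }L^1 .
\end{equation}

\begin{proposition}
\label{prop1}
The sequence $(I_n)$ is a martingale for the filtration $(\B^0_n)$. Hence $e_n$ is nondecreasing. Moreover, as an equality in $[0,\infty]$,
\begin{equation}
\label{eq6}
\EE(Z_n-G)^2=\sum_{m\ge n}\frac{e_m}{(m+\theta)^2}.
\end{equation}
\end{proposition}

\begin{proof}
We have $\EE(Z^0_{n+1}-Z_n|\B^0_n)=Z^0_n-Z_n$, while Lemma \ref{lem1} gives
$$
\EE(Z_{n+1}-Z_n|\B^0_n)=\frac{Z^0_n-Z_n}{n+\theta+1}.
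$$
Subtracting and multiplying by $n+\theta+1$ yields $\EE(I_{n+1}|\B_n^0)=I_n$.

By (\ref{eq4}) and the orthogonality of martingale increments,
$$
\EE(Z_N-Z_n)^2=\sum_{n\le m<N}\frac{e_m}{(m+\theta)^2}.
$$
The left side is at most $\EE(G-Z_n)^2$ by Jensen's inequality. Its limit as $N\to\infty$ is at least $\EE(G-Z_n)^2$ by Fatou's lemma.
\end{proof}

The next result identifies the limit of $I_n$. Together with (\ref{eq5}), its first part is a formula of Clark-Ocone type for the sampling filtration.

\begin{proposition}
\label{prop2}
{\rm (i)} If $G$ has a gradient, then $I_n=\EE(\xi_0|\B^0_n)$ for all $n\ge1$. Equivalently, $\eta_n=\EE(\xi_{n+1}|\B_{n+1})$.

{\rm (ii)} If $\sup_ne_n<\infty$, then $G$ has a gradient and $\xi_0\in L^2$.
\end{proposition}

\begin{proof}
Let $D$ be an atom of $\B^0_n$ on which exactly $j$ of the individuals $1,\dots,n$ are in the class of $0$. Let $\beta$ be the partition of the other $r=n-j$ individuals. Let $p_\beta(s')$ be the probability that $r$ independent draws from $s'$ produce $\beta$, with $p_\beta=1$ if $r=0$. Then
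\begin{equation}
\label{eq7}
\PP(D|W,S')=W^j(1-W)^r\,p_\beta(S').
\end{equation}

Assume $j\ge1$. Remove one of these $j$ individuals, and let $D^-$ be the event that the remaining $n$ individuals, among them $0$, are partitioned as they are on $D$. Its conditional probability is (\ref{eq7}) with $j-1$ in place of $j$. The partition defining $D^-$ has the same class sizes as $\Xi_{\{1,\dots,n\}}$ has on $D$. So $Z_n=\EE(G|D^-)$ on $D$. Also $\PP(D)=\PP(D^-)(j-\alpha)/(n+\theta)$ by (P1). Therefore
$$
\EE(I_n\1_D)=(n+\theta)\EE(G\1_D)-(j-\alpha)\EE(G\1_{D^-}).
$$
The function $u_{j,r}(w)=w^j(1-w)^{r+1}b(w)$ has derivative
$$
u_{j,r}'(w)=\big((j-\alpha)-(n+\theta)w\big)\,w^{j-1}(1-w)^r\,b(w).
$$
Thus, by (P2) and (\ref{eq7}),
\begin{equation}
\label{eq8}
\EE(I_n\1_D)=-\EE\Big(p_\beta(S')\int_0^1F(w,S')\,u'_{j,r}(w)\,dw\Big).
\end{equation}
Similarly, every integrable $h(W,S')$ satisfies
\begin{equation}
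\label{eq9}
\EE\big(h(W,S')\1_D\big)=\EE\Big(p_\beta(S')\int_0^1\frac{h(w,S')}{1-w}\,u_{j,r}(w)\,dw\Big).
\end{equation}

\smallskip

(i) Write $u=u_{j,r}$, so that $|u'|\le Cb$ and $u\le w(1-w)b$. For almost every $s'$, take the locally absolutely continuous version of $F(\cdot,s')$. It satisfies
$$
\int_0^1|F|\,b\,dw<\infty,\qquad \int_0^1|\partial_wF|\,(1-w)\,b\,dw<\infty .
$$
Hence $(Fu)'$ is integrable on $(0,1)$, and $Fu$ has limits at $0$ and at $1$. These limits vanish, because $|Fu|/(w(1-w))$ is integrable. It follows that $\int u\,\partial_wF\,dw=-\int Fu'\,dw$. By (\ref{eq8}) and (\ref{eq9}) we get $\EE(I_n\1_D)=\EE(\xi_0\1_D)$ whenever $j\ge1$.

So $I_n-\EE(\xi_0|\B^0_n)$ can be nonzero only on atoms where $\{0\}$ is a class. Each atom of $\B_n$ contains exactly one such atom. The difference has conditional mean zero given $\B_n$, since $\EE(\xi_0|\B_\infty)=\EE(\xi_0|S)=0$. Hence it vanishes on that atom too. The formula for $\eta_n$ follows by exchanging $Y_0$ and $Y_{n+1}$.

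\smallskip

(ii) By Proposition \ref{prop1}, $I_n$ converges a.s. and in $L^2$ to some $I_\infty$, and $I_n=\EE(I_\infty|\B_n^0)$. Each $I_n$ is symmetric in $Y_1,\dots,Y_n$. The Hewitt-Savage law, applied conditionally on $(S,Y_0)$, shows that $I_\infty$ is a.s. a function of $(S,Y_0)$. So $I_\infty=h(W,S')$ for a measurable $h$. Since $\EE(I_\infty|\B_n)=\EE(I_n|\B_n)=0$ for all $n$, and $S$ is $\B_\infty$-measurable, we have $\EE(I_\infty|S)=0$.

It remains to identify $h/(1-w)$ as the weak derivative of $F$. Put
$$
\Lambda_u(s')=\int_0^1\Big(\frac{h(w,s')}{1-w}\,u(w)+F(w,s')\,u'(w)\Big)dw .
$$
Fix $r$ and $\beta$. By (\ref{eq8}) and (\ref{eq9}), used for all $j\ge1$,
\begin{equation}
\label{eq10}
\EE\big(p_\beta(S')\Lambda_u(S')\big)=0
\end{equation}
holds for $u=q\,u_{1,r}$ with $q$ any polynomial. We have
$$
\EE|\Lambda_{qu_{1,r}}(S')|\le C\,(\|q\|_\infty+\|q'\|_\infty)\,(\EE|I_\infty|+\EE|G|),
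$$
so (\ref{eq10}) extends to all $q\in C^1[0,1]$. As $u_{1,r}$ is smooth and positive on $(0,1)$, it holds for all $u\in C^1_c(0,1)$.

Now fix such a $u$. Since $r$ and $\beta$ are arbitrary, (\ref{eq10}) says that all the posterior means of the integrable function $\Lambda_u$ vanish under the prior PDP$(\alpha,\theta+\alpha)$. By (\ref{eq1}) for this prior, $\Lambda_u(S')=0$ a.s. Let $u$ run through a countable family which, for each $k$, is $C^1$-dense among the $C^1$ functions supported in $[1/k,1-1/k]$. We conclude that for almost every $s'$ the locally integrable function $F(\cdot,s')$ has the locally integrable weak derivative $h(w,s')/(1-w)$. So Definition \ref{def1} is satisfied, with $\xi_0=I_\infty$.
\end{proof}

\subsection{The exact rate of the Bayes posterior estimators}
\label{sec3.3}

\begin{theorem}
\label{thm1}
Let $P$ be the PDP$(\alpha,\theta)$ with $0\le\alpha<1$ and $\theta>-\alpha$. For every $G\in L^1(P)$,
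$$
\lim_{n\to\infty}n\,\EE(Z_n-G)^2=\En(G),\qquad\hbox{and}\qquad
\EE(Z_n-G)^2\le t_n\,\En(G)\ \hbox{ for all } n\ge1 .
$$
In particular, $\EE(Z_n-G)^2=O(1/n)$ if and only if $G$ has a square integrable gradient, and $\EE(Z_n-G)^2=o(1/n)$ if and only if $G$ is a.s. constant.
\end{theorem}

\begin{proof}
Suppose $\En(G)<\infty$. Since $\xi_0$ is $\B^0_\infty$-measurable, Proposition \ref{prop2}(i) gives $I_n\to\xi_0$ in $L^2$, so $e_n\uparrow\En(G)$. If $\En(G)=\infty$, then $e_n\uparrow\infty$ by Proposition \ref{prop2}(ii). In both cases the limit and the bound follow from (\ref{eq6}) and $nt_n\to1$. If $\En(G)=0$, the bound gives $G=Z_1$, which is constant.
\end{proof}

Since $Z_n$ minimizes the mean square error, no other estimator has Bayes risk $O(1/n)$ when $\En(G)=\infty$.

\begin{remark}
The centering in Definition \ref{def1} cannot be omitted. Let $\alpha>0$ and let $G=L$ be the limit in (P3). Then $F(w,s')=(1-w)^\alpha L(s')$ is smooth in $w$, and $(1-W)\partial_wF(W,S')=-\alpha L(S)$ is square integrable. It is not centered, so $n\EE(Z_n-L)^2\to\infty$.
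\end{remark}

\section{Fluctuations of the Bayes posterior estimators}
\label{sec4}

\subsection{Limit theorems under finite energy}
\label{sec4.1}

We denote by $\No(0,v)$ the centered normal law of variance $v\ge0$, and by $\No$ a standard normal variable independent of $S$.

\begin{theorem}
\label{thm2}
Let $P$ be the PDP$(\alpha,\theta)$ and let $G\in L^1(P)$ satisfy $\En(G)<\infty$.

\smallskip

{\rm (i)} For $P$-almost every $s$, and also in $L^1(P)$,
$$
\lim_{n\to\infty}n\,\EE_s\Big(Z_n-G(s)-\frac1n\sum_{l=1}^n\nabla G(s,Y_l)\Big)^2=0 .
$$
Hence, for $P$-almost every $s$, we have $n\EE_s(Z_n-G(s))^2\to\sigma^2(s)$, and the law of $\sqrt n(Z_n-G(s))$ under $\PP_s$ converges to $\No(0,\sigma^2(s))$.

\smallskip

{\rm (ii)} Almost surely, $n\Var(G|\B_n)\to\sigma^2(S)$ and the conditional law of $\sqrt n(G-Z_n)$ given $\B_n$ converges weakly to $\No(0,\sigma^2(S))$.

\smallskip

{\rm (iii)} Almost surely, for both signs,
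$$
\limsup_{n\to\infty}\ \pm\sqrt{\frac{n}{2\log\log n}}\;(Z_n-G)=\sigma(S).
$$

\smallskip

{\rm (iv)} If $p\ge1$ and $\xi_0\in L^p$, then $n^{p/2}\,\EE|Z_n-G|^p\to\EE|\No|^p\;\EE\,\sigma(S)^p$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop2} and Doob's inequality,
\begin{equation}
\label{eq11}
I_n\to\xi_0\ \hbox{ a.s.},\qquad I^*=\sup_n|I_n|\in L^2 .
\end{equation}
Put $v_m=\EE(\eta_m^2|\B_m)$. From (\ref{eq4}), (\ref{eq3}) and (\ref{eq11}) we get
\begin{equation}
\label{eq12}
v_m=\EE(I_m^2|\B_m)\to\EE(\xi_0^2|\B_\infty)=\sigma^2(S)\quad\hbox{a.s.}
\end{equation}

\medskip

(i) Let $R_n=Z_n-G-n^{-1}\sum_{l=1}^n\xi_l$. We bound its variance and its mean under $\PP_s$ separately.

The Efron-Stein inequality (\cite{blm}, Theorem 3.1) states that a square integrable function $R$ of independent variables satisfies $\Var R\le\sum_l\EE(R-R^{(l)})^2$ whenever $R^{(l)}$ does not depend on the $l$-th variable. We apply it under $\PP_s$ with
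$$
R^{(l)}=Z_{\{1,\dots,n\}\setminus\{l\}}-G-\frac1n\sum_{1\le m\le n,\ m\ne l}\xi_m .
$$
By exchangeability this gives, for $n\ge2$,
$$
n\Var_s(R_n)\le\EE_s\Big(\frac{n}{n-1+\theta}\,I_{n-1}-\xi_0\Big)^2 .
$$
By (\ref{eq11}) and dominated convergence, the right side tends to $0$ for almost every $s$ and in $L^1(P)$.

For the mean, put $\mu_m=\EE(\eta_m|S)$. We claim that
\begin{equation}
\label{eq13}
\sum_m\EE\mu_m^2<\infty .
\end{equation}
Fix $m\ge2$, let $A=\{1,\dots,m+1\}$, and put $J_a=(m+\theta)(Z_A-Z_{A\setminus\{a\}})$ for $a\in A$. Then $\EE J_a^2=e_m$ and $\EE(J_a|S)=\mu_m$. For $a\neq a'$ put $A'=A\setminus\{a,a'\}$, $\Delta_a=Z_{A'\cup\{a\}}-Z_{A'}$ and $\Delta_{a'}=Z_{A'\cup\{a'\}}-Z_{A'}$. Then
$$
J_a-J_{a'}=(m+\theta)(\Delta_a-\Delta_{a'}),\qquad
\EE\Delta_a^2=\frac{e_{m-1}}{(m-1+\theta)^2},\qquad
\EE(\Delta_a\Delta_{a'})=\frac{\EE\Delta_a^2}{m+\theta},
$$
where the last equality comes from Lemma \ref{lem1}. Hence
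$$
\EE(J_a-J_{a'})^2=\frac{2(m+\theta)}{m-1+\theta}\,e_{m-1}.
$$
Let $\bar J$ be the average of the $m+1$ variables $J_a$. Since $\mu_m=\EE(\bar J|S)$,
\begin{align*}
\EE\mu_m^2\le\EE\bar J^2&=e_m-\frac{m}{2(m+1)}\,\EE(J_a-J_{a'})^2\\
&=e_m-e_{m-1}+\frac{(\theta-1)\,e_{m-1}}{(m+1)(m-1+\theta)}.
\end{align*}
The sequence $e_m$ is nondecreasing and bounded, so (\ref{eq13}) follows.

By (\ref{eq5}) and $\EE(\xi_l|S)=0$ we have $\EE(R_n|S)=-\sum_{m\ge n}\mu_m/(m+\theta)$. The Cauchy-Schwarz inequality gives
$$
n\,\big(\EE(R_n|S)\big)^2\le nt_n\sum_{m\ge n}\mu_m^2,
$$
which tends to $0$ a.s. and in $L^1$ by (\ref{eq13}). This proves the first assertion. The other two follow because, for almost every $s$, the $\xi_l$ are i.i.d. under $\PP_s$ with mean $0$ and variance $\sigma^2(s)<\infty$.

\medskip

(ii) We first show that
$$
\epsilon_n=\sup_{m\ge n}\EE\big(|v_m-v_n|\,\big|\,\B_n\big)\to0\quad\hbox{a.s.}
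$$
Let $U_n=\sup_{m\ge n}|I_m^2-\xi_0^2|$ and let $c$ be rational. Since $\EE(\xi_0^2|\B_m)=\EE(\sigma^2(S)|\B_m)$, for $m\ge n$ we have $|v_m-c|\le\EE(U_n+|\sigma^2(S)-c|\,|\,\B_m)$. Therefore
$$
\epsilon_n\le\EE\big(U_n+|\sigma^2(S)-c|\,\big|\,\B_n\big)+|c-v_n| .
$$
By (\ref{eq3}), (\ref{eq11}) and (\ref{eq12}), the right side tends a.s. to $2|\sigma^2(S)-c|$. This holds simultaneously for all rational $c$, so $\epsilon_n\to0$ a.s.

Put $X_{n,m}=\sqrt n\,\eta_m/(m+\theta)$ for $m\ge n$. These are martingale differences with sum $\sqrt n(G-Z_n)$. The sum of their conditional variances is $Q_n=n\sum_{m\ge n}v_m/(m+\theta)^2$, and
\begin{equation}
\label{eq14}
\EE\big(|Q_n-nt_nv_n|\,\big|\,\B_n\big)\le nt_n\epsilon_n\to0\quad\hbox{a.s.}
\end{equation}
In particular $n\Var(G|\B_n)=\EE(Q_n|\B_n)\to\sigma^2(S)$ a.s. By (\ref{eq4}) and (\ref{eq3}), for every rational $\delta>0$ we also have a.s.
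\begin{equation}
\label{eq15}
\sum_{m\ge n}\EE\big(X_{n,m}^2\1(|X_{n,m}|>\delta)\,\big|\,\B_n\big)
\le nt_n\,\EE\Big((I^*)^2\,\1\Big(I^*>\frac{\delta(n+\theta)}{\sqrt n}\Big)\Big|\,\B_n\Big)\to0 .
\end{equation}

Fix an outcome $\omega$ at which (\ref{eq12}), (\ref{eq14}) and (\ref{eq15}) hold. Consider the row $(X_{n,m}:m\ge n)$ under $\PP$ conditioned on the atom of $\B_n$ containing $\omega$. It is still a sequence of martingale differences. The rows satisfy the Lindeberg condition by (\ref{eq15}). By (\ref{eq12}) and (\ref{eq14}), the sums of their conditional variances converge in probability to the constant $v=\sigma^2(S(\omega))$. Under these two conditions, the martingale central limit theorem (\cite{hh}, Corollary 3.1, with a constant limiting variance) states that the row sums converge in law to $\No(0,v)$. To reduce to finite rows, cut the $n$-th row where the remainder has variance less than $1/n$. This proves (ii).

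\medskip

(iii) Define the truncated differences
$$
\eta'_m=\eta_m\1(|\eta_m|\le\sqrt m)-\EE\big(\eta_m\1(|\eta_m|\le\sqrt m)\,\big|\,\B_m\big).
$$
From (\ref{eq4}) and $|I_m|\le I^*$ we obtain
\begin{align}
\label{eq16}
\sum_m\frac{\EE|\eta_m-\eta'_m|}{\sqrt m}&\le2\,\EE\sum_m\frac{I^*\1(I^*>\sqrt m)}{\sqrt m}\le C\,\EE(I^*)^2,\\
\label{eq17}
\sum_m\frac{\EE(\eta_m')^4}{m^2}&\le16\,\EE\sum_m\frac{\min((I^*)^4,m^2)}{m^2}\le C\,\EE(I^*)^2 .
\end{align}
By (\ref{eq5}) and (\ref{eq16}),
\begin{equation}
\label{eq18}
G-Z_n=\sum_{m\ge n}\frac{\eta'_m}{m+\theta}+o(n^{-1/2})\quad\hbox{a.s.}
\end{equation}
Next, (\ref{eq4}) and (\ref{eq3}) give
$$
\EE\big((\eta_m-\eta'_m)^2\,\big|\,\B_m\big)\le\EE\big((I^*)^2\1(I^*>\sqrt m)\,\big|\,\B_m\big)\to0\quad\hbox{a.s.},
$$
so $\EE((\eta_m')^2|\B_m)\to\sigma^2(S)$ by (\ref{eq12}). Martingale differences $d_m$ with $\sum_m\EE d_m^2/m^2<\infty$ satisfy $n^{-1}\sum_{m\le n}d_m\to0$ a.s. Hence (\ref{eq17}) yields
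$$
V:=\lim_{n\to\infty}\frac1n\sum_{m\le n}(\eta_m')^2=\sigma^2(S)\quad\hbox{a.s.}
$$
It remains to prove the law of the iterated logarithm, with constant $\sqrt V$, for the series in (\ref{eq18}). This statement depends only on the law of the sequence $(\eta'_m)$.

By the Skorokhod embedding for martingales (\cite{hh}, Theorem A.1), we may assume that $\sum_{m\le n}\eta'_m=B(T_n)$. Here $B$ is a standard Brownian motion and $T_n=\tau_1+\dots+\tau_n$ with $\tau_m\ge0$. The variables $\tau_m-(\eta_m')^2$ are martingale differences, and $\EE\tau_m^2\le C\,\EE(\eta'_m)^4$. So (\ref{eq17}) gives $T_n/n\to V$ a.s.

By Strassen's theorem \cite{strassen}, the functions $x\mapsto B(tx)/\sqrt{t\log\log t}$, $t\ge3$, are a.s. equicontinuous on every bounded interval. Therefore $N(t)=\sum_{m<t}\eta'_m$ satisfies a.s.
$$
N(t)=B(Vt)+o\big(\sqrt{t\log\log t}\big),\qquad N(t)=O\big(\sqrt{t\log\log t}\big).
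$$
Summation by parts now gives, as the real number $x$ tends to infinity,
\begin{align*}
\sum_{m\ge x}\frac{\eta'_m}{m+\theta}
&=\int_x^\infty\frac{N(t)-N(x)}{(t+\theta)^2}\,dt\\
&=\int_x^\infty\frac{B(Vt)-B(Vx)}{t^2}\,dt+o\Big(\sqrt{\frac{\log\log x}{x}}\Big).
\end{align*}
If $V=0$ the last integral vanishes. If $V>0$ it equals $V\widetilde B(1/(Vx))$, where
$$
\widetilde B(u)=\int_{1/u}^\infty\frac{B(t)-B(1/u)}{t^2}\,dt=\int_{1/u}^\infty\frac{dB(t)}{t}
$$
is a standard Brownian motion. Its law of the iterated logarithm at $0$ is a property of the paths, so it can be applied with the random $V$. In both cases,
$$
\limsup_{x\to\infty}\ \pm\sqrt{\frac{x}{2\log\log x}}\ \sum_{m\ge x}\frac{\eta'_m}{m+\theta}=\sqrt V\quad\hbox{a.s.}
$$
The sum depends on $x$ only through $\lceil x\rceil$, so the upper limit along the integers is the same. This proves (iii).

\medskip

(iv) By (i), $\sqrt n(Z_n-G)$ converges in law under $\PP$ to $\sigma(S)\No$. So it suffices to prove that $|\sqrt n(Z_n-G)|^p$ is uniformly integrable. As $\xi_0\in L^2$, we may assume $p\ge2$. By the Burkholder and Minkowski inequalities, martingale differences $d_m$ satisfy, for $q\ge2$,
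$$
\Big\|\sqrt n\sum_{m\ge n}\frac{d_m}{m+\theta}\Big\|_q\le C_q\sqrt{nt_n}\ \sup_m\|d_m\|_q .
$$
Split $\eta_m$ in (\ref{eq5}) into the conditionally centered versions of $\eta_m\1(|\eta_m|\le K)$ and $\eta_m\1(|\eta_m|>K)$. The first parts contribute to $\sqrt n(G-Z_n)$ a sequence bounded in $L^{2p}$. The second parts contribute a sequence whose $L^p$ norms are at most $C\|I^*\1(I^*>K)\|_p$. This bound tends to $0$ as $K\to\infty$, since $I^*\in L^p$ by Doob's inequality. Uniform integrability follows.
\end{proof}

By (i) and (ii), the intervals $Z_n\pm z\sqrt{\Var(G|\B_n)}$ have both limiting posterior probability and limiting $\PP_s$-coverage equal to $\PP(|\No|\le z)$, for almost every $s$ with $\sigma(s)>0$.

\subsection{Consequences for other priors}
\label{sec4.2}

Let $\widetilde P$ be a prior with density $f$ with respect to $P=\hbox{PDP}(\alpha,\theta)$, and let $\widetilde\PP$ be the corresponding joint law. The symbols $Z_n$, $\En$ and $\EE$ still refer to $P$.

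\begin{proposition}
\label{prop3}
Let $\En(G)<\infty$. Let $\widetilde Z_n$ be a posterior median of $G$ under $\widetilde P$ or, when $f\in L^2(P)$, its posterior mean under $\widetilde P$. Then
$$
\sqrt n\,(\widetilde Z_n-Z_n)\to0\qquad\widetilde\PP\hbox{-a.s.}
$$
The Gaussian limit laws in parts {\rm (i)} and {\rm (ii)} of Theorem \ref{thm2}, and part {\rm (iii)}, hold for the prior $\widetilde P$ and the estimator $\widetilde Z_n$, with the same function $\sigma$.
\end{proposition}

\begin{proof}
Put $f_n=\EE(f|\B_n)$. Then $f_n\to f>0$ $\widetilde\PP$-a.s., and the posterior under $\widetilde P$ has density $f/f_n$ with respect to the posterior under $P$. For rational $c$,
$$
\EE\big(|f-f_n|\,\big|\,\B_n\big)\le2\,\EE\big(|f-c|\,\big|\,\B_n\big)\to2|f-c|\quad\hbox{a.s.}
$$
So the total variation distance between the two posteriors tends to $0$ $\widetilde\PP$-a.s., as in \cite{bd}. By Theorem \ref{thm2}(ii), the law of $\sqrt n(G-Z_n)$ under the new posterior converges to $\No(0,\sigma^2(S))$. Its medians therefore tend to $0$.

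If $f\in L^2(P)$, then $G\in L^1(\widetilde P)$, because $G\in L^2(P)$ by Theorem \ref{thm1}. The posterior mean satisfies
$$
\sqrt n\,|\widetilde Z_n-Z_n|=\frac{\sqrt n\,|\Cov(f,G|\B_n)|}{f_n}
\le\frac{\sqrt{\Var(f|\B_n)}\,\sqrt{n\Var(G|\B_n)}}{f_n}.
$$
This tends to $0$ $\widetilde\PP$-a.s., by Theorem \ref{thm2}(ii) and because $\Var(f|\B_n)=\EE(f^2|\B_n)-f_n^2\to0$. The remaining assertions follow from Slutsky's lemma and $\widetilde P\ll P$.
\end{proof}

For instance, the Poisson-Kingman laws built from an $\alpha$-stable subordinator with an absolutely continuous mixing distribution have a density with respect to PDP$(\alpha,0)$. For the normalized generalized gamma priors this density is bounded, so their posterior means are covered. See \cite{pk} for these laws.

\section{The entropy, the Gini and the R\'enyi indexes}
\label{sec5}

\subsection{Sum-type functions}
\label{sec5.1}

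\begin{lemma}
\label{lem2}
Let $g\in C^1(0,1)$ satisfy $\EE(|g(W)|/W)<\infty$ and $\EE|g'(W)|<\infty$. Then $G(s)=\sum_ig(s(i))$ is integrable and has the gradient
$$
\nabla G(s,i)=g'(s(i))-\sum_js(j)g'(s(j)).
$$
In particular $\|\xi_0\|_p\le2\|g'(W)\|_p$ for all $p\ge1$.
\end{lemma}

\begin{proof}
The hypotheses say that $\sum_i|g(S(i))|$ and $\sum_iS(i)|g'(S(i))|$ are integrable. By (P2) and Fubini's theorem, for almost every $s'$ the series
$$
F(w,s')=g(w)+\sum_ig((1-w)s'(i))
$$
and the series of its derivatives in $w$ both converge absolutely in $L^1_{\rm loc}(0,1)$. So $F(\cdot,s')$ has a weak derivative, computed term by term. With $s=w\oplus s'$ it is given by
$$
(1-w)\,\partial_wF(w,s')=g'(w)-\sum_js(j)g'(s(j)).
$$
Thus $\xi_0=g'(W)-\EE(g'(W)|S)$, which is integrable and centered given $S$.
\end{proof}

Consider the entropy $\mH(s)=-\sum_is(i)\log s(i)$ and the Gini indexes $\Gin^{(\kappa)}=1-M_{\kappa+1}$, $\kappa>0$, where $M_\zeta(s)=\sum_is(i)^\zeta$. We write $\Gin=\Gin^{(1)}$.

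\begin{corollary}
\label{cor1}
For all $0\le\alpha<1$ and $\theta>-\alpha$, Theorem \ref{thm2} applies to $\mH$ and $\Gin^{(\kappa)}$, with every $p\ge1$. The variances are
$$
\sigma^2_{\mH}(s)=\sum_is(i)\log^2s(i)-\mH(s)^2,\qquad
\sigma^2_{\Gin^{(\kappa)}}=(\kappa+1)^2\big(M_{2\kappa+1}-M_{\kappa+1}^2\big),
$$
and they are a.s. positive. The limits in Theorem \ref{thm1} are
$$
\En(\mH)=\frac{\theta+\alpha}{\theta+1}\,\psi'(1-\alpha),\qquad
\En(\Gin)=\frac{4(1-\alpha)(\theta+\alpha)}{(\theta+1)(\theta+2)(\theta+3)}.
$$
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem2} to $g(x)=-x\log x$ and to $g(x)=x-x^{\kappa+1}$. In both cases $g'(W)$ has all moments. The variances are positive because $g'$ is injective and the masses are distinct.

For the entropy, $\mH(S)=-W\log W-(1-W)\log(1-W)+(1-W)\mH(S')$. Hence
$$
\xi_0=-\log W-\mH(S)=(1-W)\Big(\log\frac{1-W}{W}-\mH(S')\Big).
$$
Let $X\sim\hbox{Beta}(1-\alpha,\theta+\alpha+1)$. The function $(1-w)b(w)$ is $(\theta+\alpha)/(\theta+1)$ times the density of $X$. So $\EE\xi_0=0$ means that $\EE\mH(S')=\EE\log((1-X)/X)$. Since $\EE(\xi_0\mH(S))=0$,
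$$
\En(\mH)=-\EE(\xi_0\log W)=\frac{\theta+\alpha}{\theta+1}\,\Cov\Big(\log X,\ \log\frac{X}{1-X}\Big).
$$
Now use $\Var(\log X)=\psi'(1-\alpha)-\psi'(\theta+2)$ and $\Cov(\log X,\log(1-X))=-\psi'(\theta+2)$.

For the Gini index, (P1) gives
\begin{align*}
\EE M_3&=\PP(Y_1=Y_2=Y_3)=\frac{(1-\alpha)(2-\alpha)}{(\theta+1)(\theta+2)},\\
\EE M_2^2&=\PP(Y_1=Y_2,\,Y_3=Y_4)=\frac{(1-\alpha)(2-\alpha)(3-\alpha)+(\theta+\alpha)(1-\alpha)^2}{(\theta+1)(\theta+2)(\theta+3)},
\end{align*}
and $\En(\Gin)=4(\EE M_3-\EE M_2^2)$.
\end{proof}

\subsection{Comparison with the plug-in estimator}
\label{sec5.2}

Let $\hH_n$ be the entropy of the empirical proportions of $Y_1,\dots,Y_n$. At first order it behaves like the posterior mean, whatever the prior. The proof uses the bounded difference estimate of \cite{antos}, which is uniform in $s$.

\begin{proposition}
\label{prop4}
Let $P$ be any probability on $\aS$ and let $p\ge1$. If $\mH\in L^p(P)$, then $\hH_n\to\mH$ in $L^p(\PP)$.
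\end{proposition}

\begin{proof}
Put $h_n(s)=\EE_s\hH_n$. Jensen's inequality gives $0\le h_n(s)\le\mH(s)$, and Fatou's lemma gives $\liminf_nh_n(s)\ge\mH(s)$. So $h_n\to\mH$ in $L^p(P)$ by dominated convergence.

For $1\le m\le n$ we have $0\le m\log m-(m-1)\log(m-1)\le1+\log n$. Hence changing one observation changes $\hH_n$ by at most $(1+\log n)/n$. The bounded differences inequality (\cite{blm}, Theorem 6.2) then gives, for every $s$,
$$
\PP_s\big(|\hH_n-h_n(s)|>x\big)\le2\exp\big(-2nx^2/(1+\log n)^2\big).
$$
Therefore $\|\hH_n-h_n(S)\|_p\le C_p(1+\log n)/\sqrt n\to0$.
\end{proof}

At second order the two estimators can differ. Corollary 4.2 of \cite{hashino} shows that the bias $\mH(s)-\EE_s\hH_n$ is of exact order $n^{\alpha-1}$ when $\#\{i:s(i)\ge x\}\sim cx^{-\alpha}$ as $x\to0$, with $0<\alpha<1$ and $c>0$. By (P3), this applies to almost every $s$ under the PDP$(\alpha,\theta)$ with $\alpha>0$. So for $\alpha>1/2$ and almost every $s$,
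$$
n\,\EE_s(\hH_n-\mH(s))^2\to\infty,\qquad\hbox{while}\qquad
n\,\EE_s(Z_n-\mH(s))^2\to\sigma^2_{\mH}(s)<\infty .
$$

\subsection{On the rate for the R\'enyi entropy}
\label{sec5.3}

We return to the PDP$(\alpha,\theta)$. Let $\zeta>\alpha$ with $\zeta\ne1$. The R\'enyi entropy $\mH^{\rm R}_\zeta=(1-\zeta)^{-1}\log M_\zeta$ is then integrable, see Section 5.4 of \cite{martinez}.

\begin{proposition}
\label{prop5}
Each of $\En(\mH^{\rm R}_\zeta)$ and $\En(M_\zeta)$ is finite if and only if $\zeta>(1+\alpha)/2$. In the remaining cases, the posterior mean of $M_\zeta$ satisfies
$$
\EE(Z_n-M_\zeta)^2\sim
\begin{cases}
\zeta^2c_{\alpha,\theta}\,\dfrac{\log n}{n}&\hbox{if }\zeta=\frac{1+\alpha}2,\\[3mm]
\dfrac{\zeta^2c_{\alpha,\theta}\,\Gamma(\zeta-\alpha)^2\,\Gamma(1+\alpha-2\zeta)}{(2\zeta-\alpha)\,\Gamma(1-\zeta)^2}\;n^{\alpha-2\zeta}&\hbox{if }\alpha<\zeta<\frac{1+\alpha}2 .
\end{cases}
$$
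\end{proposition}

\begin{proof}
By Lemma \ref{lem2}, $\nabla M_\zeta(s,i)=\zeta(s(i)^{\zeta-1}-M_\zeta(s))$. Since $M_\zeta(w\oplus s')\ge w^\zeta$, the chain rule applies to its logarithm and gives
$$
\nabla\mH^{\rm R}_\zeta(s,i)=\frac{\zeta}{1-\zeta}\Big(\frac{s(i)^{\zeta-1}}{M_\zeta(s)}-1\Big),
$$
which is integrable and centered. The two variances are
$$
\zeta^2\big(M_{2\zeta-1}-M_\zeta^2\big)\qquad\hbox{and}\qquad
\frac{\zeta^2}{(1-\zeta)^2}\Big(\frac{M_{2\zeta-1}}{M_\zeta^2}-1\Big).
$$
If $2\zeta-1\le\alpha$, then $M_{2\zeta-1}=\infty$ a.s. by (P3), and both energies are infinite.

If $2\zeta-1>\alpha$, then $\EE M_{2\zeta-1}=\EE W^{2\zeta-2}<\infty$. This settles the case of $M_\zeta$. It also settles that of $\mH^{\rm R}_\zeta$ for $\zeta<1$, since then $M_\zeta\ge1$. For $\zeta>1$ we have $M_{2\zeta-1}/M_\zeta^2\le S(1)^{\zeta-1}/M_\zeta\le1/S(1)$. If $S(1)\le x\le1/(2k)$, the variables $W_1,\dots,W_k$ of Section \ref{sec2} are all at most $2x$. So $\PP(S(1)\le x)=O(x^{k(1-\alpha)})$ for every $k$, and $1/S(1)$ is integrable.

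\smallskip

Now let $\alpha<\zeta\le(1+\alpha)/2$ and $G=M_\zeta$. By Proposition \ref{prop2}(i),
$$
I_n=\zeta\big(\EE(W^{\zeta-1}|\B^0_n)-Z^0_n\big).
$$
The sequence $Z^0_n$ is bounded in $L^2$, because
$$
\EE M_\zeta^2=\EE W^{2\zeta-1}+\EE\big(W^{\zeta-1}(1-W)^\zeta\big)\,\EE M_\zeta(S')<\infty .
$$
By (\ref{eq7}), on an atom of $\B^0_n$ where $j$ other individuals are in the class of $0$, the law of $W$ is Beta$(j+1-\alpha,n-j+\theta+\alpha)$. Given $W$, the number $j$ is binomial with parameters $n$ and $W$. Hence the second moment of $\EE(W^{\zeta-1}|\B^0_n)$ equals
$$
c_{\alpha,\theta}\,\frac{n!\,\Gamma(n+\theta+1)}{\Gamma(n+\theta+\zeta)^2}\sum_{j=0}^na_j\,\frac{\Gamma(n-j+\theta+\alpha)}{(n-j)!},
\qquad a_j=\frac{\Gamma(j+\zeta-\alpha)^2}{j!\,\Gamma(j+1-\alpha)}.
$$
By Stirling's formula, $a_j\sim j^{2\zeta-\alpha-2}$, and the fraction in front of the sum is $n^{2-\theta-2\zeta}(1+O(1/n))$. The terms with $j>n/2$ contribute $O(1)$ in total, since $\theta+\alpha>0$. For $j\le n/2$, the factor multiplying $a_j$ in the sum is $n^{\theta+\alpha-1}(1+O((j+1)/n))$, and these error terms also contribute $O(1)$. So the second moment is
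$$
c_{\alpha,\theta}\,n^{1+\alpha-2\zeta}\sum_{j\le n/2}a_j+O(1).
$$
This tends to infinity, so $e_n$ is asymptotic to $\zeta^2$ times it. If $2\zeta=1+\alpha$, the last sum is asymptotic to $\log n$. If $2\zeta<1+\alpha$, Gauss's hypergeometric summation gives
$$
\sum_{j\ge0}a_j=\frac{\Gamma(\zeta-\alpha)^2\,\Gamma(1+\alpha-2\zeta)}{\Gamma(1-\zeta)^2}.
$$
Inserting these estimates of $e_n$ in (\ref{eq6}) finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{antos} A. Antos, I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. Random Structures Algorithms 19 (2001), 163--193.

\bibitem{archer} E. Archer, I. M. Park, J. W. Pillow. Bayesian entropy estimation for countable discrete distributions. J. Mach. Learn. Res. 15 (2014), 2833--2868.

\bibitem{bercu} B. Bercu, S. Favaro. A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens-Pitman model. Stochastic Process. Appl. 178 (2024).

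\bibitem{bissiri} P. G. Bissiri, R. Corradin, A. Ongaro. Nonparametric Bayesian inference for the Gini-Simpson index. arXiv:2607.25737 (2026).

\bibitem{bd} D. Blackwell, L. Dubins. Merging of opinions with increasing information. Ann. Math. Statist. 33 (1962), 882--886.

\bibitem{bg} S. Boucheron, E. Gassiat. A Bernstein-von Mises theorem for discrete probability distributions. Electron. J. Stat. 3 (2009), 114--148.

\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford University Press, 2013.

\bibitem{cerquetti} A. Cerquetti. Bayesian nonparametric estimation of Tsallis diversity indices under Gnedin-Pitman priors. arXiv:1404.3441 (2014).

\bibitem{doob} J. L. Doob. Application of the theory of martingales. In: Le Calcul des Probabilit\'es et ses Applications, CNRS, Paris, 1949, 23--27.

\bibitem{fengsun} S. Feng, W. Sun. Some diffusion processes associated with two parameter Poisson-Dirichlet distribution and Dirichlet process. Probab. Theory Related Fields 148 (2010), 501--525.

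\bibitem{flint} I. Flint, G. L. Torrisi. An integration by parts formula for functionals of the Dirichlet-Ferguson measure, and applications. Potential Anal. 58 (2023).

\bibitem{fortini} S. Fortini, S. Petrone. Exchangeability, prediction and predictive modeling in Bayesian statistics. arXiv:2402.10126 (2024).

\bibitem{franssen} S. E. M. P. Franssen, A. W. van der Vaart. The Bernstein-von Mises theorem for the Pitman-Yor process of nonnegative type. arXiv:2102.06059 (2021).

\bibitem{hh} P. Hall, C. C. Heyde. Martingale Limit Theory and Its Application. Academic Press, 1980.

\bibitem{hashino} T. Hashino, K. Tsukuda. Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model. arXiv:2607.27721 (2026).

\bibitem{heyde} C. C. Heyde. On central limit and iterated logarithm supplements to the martingale convergence theorem. J. Appl. Probab. 14 (1977), 758--775.

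\bibitem{james} L. F. James. Large sample asymptotics for the two-parameter Poisson-Dirichlet process. arXiv:0708.4294 (2007).

\bibitem{last} G. Last, B. Picker. Stochastic analysis for the Dirichlet-Ferguson process. arXiv:2603.07104 (2026).

\bibitem{martinez} S. Mart\'inez. Bayesian estimators of diversity indexes on exchangeable random partitions. arXiv preprint, September 2025.

\bibitem{petrov} L. Petrov. Two-parameter family of infinite-dimensional diffusions on the Kingman simplex. Funct. Anal. Appl. 43 (2009), 279--296.

\bibitem{pk} J. Pitman. Poisson-Kingman partitions. IMS Lecture Notes Monogr. Ser. 40 (2003), 1--34.

\bibitem{csp} J. Pitman. Combinatorial Stochastic Processes. Lecture Notes in Math. 1875, Springer, 2006.

\bibitem{py} J. Pitman, M. Yor. The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. Ann. Probab. 25 (1997), 855--900.

\bibitem{strassen} V. Strassen. An invariance principle for the law of the iterated logarithm. Z. Wahrsch. Verw. Gebiete 3 (1964), 211--226.

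\end{thebibliography}

\end{document}
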